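# The Capacity of Coded Edge Computing: Converses for Lagrange Coding under Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge devices miss deadlines at random, and coded computing compensates by storing redundant data on them. We consider $k$ data chunks that are encoded once, one chunk's worth per device, and then used for polynomial jobs of degree $d$. Lagrange coded computing (LCC) is known to be optimal among linear codes against worst-case stragglers. That result does not bound the probability of finishing a job, which is what offloading policies maximize. We prove converses for this probability. When devices straggle independently with probability $p$, the capacity is $(1-p)/d$ chunks per device, and above it the success probability is exponentially small. This holds for nonlinear algebraic schemes of any degree, even if the surviving devices run an interactive protocol that exchanges a small constant fraction of a chunk. For quadratic jobs it holds for arbitrary maps. When devices evaluate the job on their stored chunks, we also prove a finite-length bound: for fixed $d$ and $p$, no encoder and decoder can guarantee a success probability that exceeds that of LCC by more than $O(\log k/\sqrt k)$.

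## I. Introduction

An edge cloud serves time-sensitive jobs with devices that cannot be relied on to answer in time. Yang, Pedarsani and Avestimehr [1] model this as follows. A dataset of $k$ chunks is encoded and stored in advance, polynomial jobs arrive one after another, and each selected device meets the deadline with some probability. They ask for a joint design of storage, offloading and learning. They fix the storage to be Lagrange coded computing (LCC) [2], which needs $(k-1)d+1$ responses for a job of degree $d$, and they learn the best offloading decisions for that code.

In this paper, we ask whether another code can do better. The choice of LCC rests on the converse in [2], which concerns worst-case stragglers, linear encoders, and devices that apply the job to what they store. The reward in [1] is instead a probability of success. In classical coding, random erasures can be much cheaper to correct than adversarial ones. One could therefore hope to remove the factor $d$ by a sparse code, a nonlinear encoder, or a cleverer use of the devices.

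The difficulty in ruling this out is that one undecodable set of responders is no longer enough. Almost every set must be shown to be undecodable. The usual information bound does not help, since a job has only $k$ output symbols and we need a bound of $dk$ responses.

We show that the factor $d$ is a limit in Shannon's sense. The proof has two steps. First, above capacity, the responders can almost always be split into $d$ groups that each lack a constant fraction of the *same* chunk. Second, $d$ such groups cannot evaluate a typical polynomial of degree $d$ on that chunk with little communication. A separate argument, based on Kneser's theorem for codes, gives a finer bound in the model of [1].

The contributions are as follows:

- We determine the capacity of coded polynomial computing under independent stragglers, with an exponential strong converse that allows heterogeneous devices (Theorems 1 and 2). It covers interactive protocols in three settings: algebraic schemes, linear storage with arbitrary processing, and arbitrary schemes for quadratic jobs.
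- For devices that evaluate the job, we show that the success probability of LCC is optimal up to $O(\log k/\sqrt k)$ among all encoders and decoders (Theorem 3).
- We deduce that the offline benchmark of [1] is asymptotically optimal over storage and offloading together (Corollary 1).

The case of completely arbitrary maps with $d\ge3$ is not settled here; see Section VI.

### A. Related Prior Work

Three lines of work are relevant: coded computing, products of codes, and computation on shares.

For linear jobs, straggler mitigation reduces to erasure coding [3], [4], so the factor $d$ does not arise. For polynomial jobs, the closest result is that of Yu et al. [2]. They prove that, with at least $dk-1$ devices, LCC has the best worst-case threshold among linear encoders for every multilinear job. Random stragglers are also studied for approximate recovery [5], whereas we require exact recovery.

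The worst-case threshold is related to the Singleton bound for products of codes [6]. Mirandola and Zémor [7] derive that bound from an analogue of Kneser's addition theorem, which we use in Section V.

Barkol, Ishai and Weinreb [8] show that $d$ secrets cannot be multiplied locally if $d$ unauthorized sets cover all parties. Our second step follows this principle. Their proof uses privacy, while our groups may know almost all of the chunk. Download bounds for homomorphic secret sharing appear in [9], and for quadratic functions of Reed–Solomon encoded data in [10].

We adapt several known techniques. The inequality in Appendix A is a form of reverse hypercontractivity [11]. Counting Taylor coefficients goes back to Hilbert's remarks on his thirteenth problem, and Abelson [12] used derivatives to bound communication. Appendix B also uses the Cauchy–Schwarz argument of [13], a regularization in the style of [14], and the trace method, whose use here resembles the refutation approach to data structure lower bounds [15].

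## II. System Model

### A. Computation Model

Let $k,d\ge2$. The dataset is $X=(X_1,\dots,X_k)$, with $X_j\in\mathbb F^m$ for a field $\mathbb F$. When $\mathbb F$ is finite, we write $Q=|\mathbb F|$. Each device $\nu\in\mathcal V=\{1,\dots,n\}$ stores $\tilde X_\nu\in\mathbb F^m$, a function of $X$ fixed before any job arrives.

A *job* is a polynomial $f:\mathbb F^m\to\mathbb F$ of degree at most $d$, and the user wants $f(X_1),\dots,f(X_k)$. A *form* is a homogeneous polynomial of degree $d$.

For each job $f$ and each set $S\subseteq\mathcal V$ of responders, a *scheme* specifies a protocol with at most $w$ messages $y_1,y_2,\ldots\in\mathbb F$. Message $y_a$ is broadcast by a device $\nu_a\in S$ and is a function of $\tilde X_{\nu_a}$ and $y_1,\dots,y_{a-1}$. The user decodes from the messages. The order of speakers and all these functions may depend on $f$ and $S$ in any way. We say that $S$ *decodes* $f$ if the output is correct for every $X$.

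We consider four classes of schemes.

1. **Algebraic schemes.** The field is arbitrary. Encoders, messages and decoders are rational functions of any degree, and no denominator vanishes identically after substitution. Here correctness means an identity of rational functions of $X$.
2. **Linear-storage schemes.** The field is finite, and each encoder is any linear map $\mathbb F^{km}\to\mathbb F^m$. Messages and decoders are arbitrary.
3. **Quadratic-job schemes.** The field is finite, $d=2$, and all maps are arbitrary.
4. **Evaluation schemes.** The field is finite, and each responder sends only $f(\tilde X_\nu)$, as in [1], [2]. Encoders and decoders are arbitrary.

**Remark 1.** For polynomial maps, correctness on all inputs implies the formal identity if $\mathbb F$ is infinite, or is larger than the degrees of the polynomials being compared. Otherwise the identity is a stronger requirement.

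### B. Network Model

Device $\nu$ meets the deadline with probability $\mu_\nu$, independently of the others, as in the reward formula of [1]. The devices that do so form the random set $S$. A device that is not selected has $\mu_\nu=0$. We fix $p\in(0,1)$ and assume throughout that
$$0\le\mu_\nu\le1-p\qquad(\nu\in\mathcal V).\tag{1}$$
The success probability of a scheme on job $f$ is $P_f(\boldsymbol\mu)=\Pr(S\text{ decodes }f)$.

**Example 1.** Take $k=5$, $d=2$ and twelve selected devices, as in the experiments of [1], and let $\mu_\nu=1/2$. LCC needs nine responses and succeeds with probability $299/4096$. Replicating the chunks $3,3,2,2,2$ times needs eleven responses in the worst case, yet succeeds with probability $(7/8)^2(3/4)^3=1323/4096$. Thus the best worst-case threshold does not imply the best success probability.

### C. Problem Statement

Since storage precedes the jobs, a scheme guarantees the success probability $\min_fP_f(\boldsymbol\mu)$. We want the largest batch size $k$ for which this guarantee can be close to one, when the chunks are long and communication is small compared with a chunk.

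**Remark 2.** The factor $d$ disappears if the features of this model are dropped. If $f$ were known in advance, one could store an erasure code of the values $f(X_j)$. If $w\ge km$ were allowed, $k$ responders could upload erasure-coded chunks. Without (1), $k$ perfectly reliable devices would suffice.

## III. Capacity of Coded Edge Computing

### A. Lagrange Coded Computing

Suppose $|\mathbb F|\ge n\ge k$, and choose distinct $\beta_1,\dots,\beta_k$ and distinct $\alpha_1,\dots,\alpha_n$ in $\mathbb F$. Let $u$ be the vector polynomial of degree less than $k$ with $u(\beta_j)=X_j$. Device $\nu$ stores $u(\alpha_\nu)$ and returns $f(u(\alpha_\nu))$. Since $f\circ u$ has degree at most $(k-1)d$, it can be interpolated from any
$$Y=(k-1)d+1$$
responses. Hence LCC completes every job with probability at least
$$P_{\rm LCC}(\boldsymbol\mu)=\Pr(|S|\ge Y).$$
It uses at most $n$ messages and belongs to all four classes (to the third when $d=2$).

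### B. The Capacity Theorem

**Theorem 1 (Capacity).** *Fix $d\ge2$, $p\in(0,1)$ and $R>0$. Let $k=\lceil Rn\rceil$ and $\mu_\nu=1-p$ for all $\nu$.*

*(i) If $R<(1-p)/d$, then $P_{\rm LCC}\to1$ as $n\to\infty$.*

*(ii) If $R>(1-p)/d$, there are $c_1,c_2>0$ with the following property. For all large $n$, and all $m$ large enough in terms of $n$, every scheme in any of the four classes with $w\le c_1m$ has a job $f$ with $P_f\le e^{-c_2n}$.*

*Proof.* Part (i) is the law of large numbers. For (ii), put $\varepsilon=1-(1-p)/(dR)$, so that $\sum_\nu\mu_\nu\le(1-\varepsilon)dk$. Theorem 2 below covers the first three classes. For evaluation schemes, inequality (3) of Theorem 3 gives
$$P_f\le\Pr\big(|S|>(1-\varepsilon/2)dk\big)+e^{-\theta\varepsilon dk/2}.$$
The first term is exponentially small by Hoeffding's inequality. ∎

## IV. Strong Converse for Interactive Schemes

For heterogeneous devices, LCC supports a batch of about $\frac1d\sum_\nu\mu_\nu$ chunks. The next theorem rules out any constant-factor improvement.

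**Theorem 2 (Strong Converse).** *Let $\varepsilon\in(0,1)$ and $k\ge2/\varepsilon$, and put*
$$\gamma=\tfrac12(\varepsilon/2)^{d/p},\qquad c=\tfrac18\Big(\frac{\gamma}{4d}\Big)^d .$$
*Consider an algebraic, linear-storage or quadratic-job scheme with $n+w\le cm$. In the last case, assume also that $m\ge m_0(n,k,\gamma)$, a bound independent of the field. Then there is a form $f$ such that*
$$P_f(\boldsymbol\mu)\le\exp\Big(-\frac{\gamma^2k}{4d}\Big)\tag{2}$$
*for every $\boldsymbol\mu$ satisfying (1) and $\sum_\nu\mu_\nu\le(1-\varepsilon)dk$.*

*Proof.* We begin with two definitions. A *profile* is a family of functions $a_1,\dots,a_k:2^{\mathcal V}\to[0,1]$ such that:

- (P1) $a_j(G)\ge a_j(G')$ whenever $G\subseteq G'$;
- (P2) $\sum_ja_j(\emptyset)\ge k-1$;
- (P3) $\sum_j\big(a_j(G)-a_j(G\cup\{\nu\})\big)\le1$ for all $G$ and $\nu$.

In our applications, $a_j(G)$ is the fraction of $X_j$ that group $G$ does not know, even when it is given $X_1,\dots,X_{j-1}$. A set $S$ is *dark* if there are an index $j$ and a partition $S=G_1\cup\dots\cup G_d$, with empty parts allowed, such that $a_j(G_l)\ge\gamma$ for every $l$.

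The first lemma, proved in Appendix A, shows that the responders are almost always dark.

**Lemma 1 (Dark sets are typical).** *For every profile, and every $\boldsymbol\mu$ as in the theorem,*
$$\Pr(S\text{ is not dark})\le\exp\big(-\gamma^2k/(4d)\big).$$

The second lemma, proved in Appendix B, connects profiles to schemes.

**Lemma 2 (Dark sets cannot decode).** *For every scheme as in the theorem, there are a profile and a form $f$ such that no dark set decodes $f$.*

Applying Lemma 1 to the profile of Lemma 2 gives (2). ∎

**Remark 3.** A group with fewer than $k$ devices must lack part of some chunk. The content of Lemma 1 is that $d$ disjoint groups lack part of the same chunk. This is where (1) is used.

**Remark 4.** The algebraic case uses only Taylor expansions of order $d$ at one data point. The same proof therefore applies over $\mathbb R$ to schemes whose maps are $d$ times continuously differentiable.

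## V. Asymptotic Optimality of the Lagrange Success Probability

Capacity says nothing about the range $\sum_\nu\mu_\nu=dk+O(\sqrt k)$, in which the success probability of LCC moves from near zero to near one. For evaluation schemes, we can bound the success probability in this range too.

**Theorem 3 (Finite-Length Converse).** *Let $\theta=(p/(2d))^d$ and $m>4(n+k)^2$. Every evaluation scheme has a form $f$ such that, for all $\boldsymbol\mu$ satisfying (1),*
$$\mathbb E\Big[e^{\theta(dk-|S|)}\,\mathbf 1\{S\text{ decodes }f\}\Big]\le1,\tag{3}$$
*and consequently*
$$P_f(\boldsymbol\mu)\le P_{\rm LCC}(\boldsymbol\mu)+\delta_k,\qquad\delta_k=\frac{5\ln k}{\theta\sqrt{pk}}.\tag{4}$$

*Proof.* For a vector $z$, let $v(z)$ list all monomials of degree $d$ in its coordinates. The following lemma, proved in Appendix C, replaces an arbitrary encoder by a fixed configuration of vectors.

**Lemma 3 (Reduction to a linear code).** *There are a form $f$ and vectors $z_1,\dots,z_n,e_1,\dots,e_k$ in a finite-dimensional space over $\mathbb F$, with $e_1,\dots,e_k$ linearly independent, such that every set $S$ that decodes $f$ satisfies*
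$$v(e_j)\in\operatorname{span}\{v(z_\nu):\nu\in S\}\quad\text{for all }j.\tag{5}$$

Let $\mathcal M$ be the matroid of the vectors $v(z_\nu)$ and $v(e_j)$. Its ground set consists of $\mathcal V$ and a set $\mathcal T$ of $k$ *targets*. The targets are independent, as one sees from the $d$-th powers of linear forms dual to the $e_j$. A set is *connected* if it has no partition into two nonempty parts whose ranks add up to its own rank. The next lemma is proved in Appendix D.

**Lemma 4 (Rank of a connected set).** *A connected set of $\mathcal M$ containing $t\ge1$ targets has rank at least $d(t-1)+1$.*

A code can thus save at most $d-1$ responses per connected component. The last lemma, proved in Appendix E, shows that such savings are offset by a risk of failure.

**Lemma 5 (Exponential moment).** *With $\operatorname{cl}$ denoting closure in $\mathcal M$,*
$$\mathbb E\big[e^{\theta(dk-|S|)}\mathbf 1\{\mathcal T\subseteq\operatorname{cl}(S)\}\big]\le1.$$

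Lemmas 3 and 5 give (3). To deduce (4), put $r=\theta^{-1}\ln k\ge1$. If $r>dk/4$, then $\delta_k>1$ and there is nothing to prove. Otherwise, we claim that
$$\Pr(|S|=i)\le4/\sqrt{pk}\qquad\text{for }i>dk-r.$$

If $\sum_\nu\mu_\nu\le dk/2$, Chebyshev's inequality bounds this probability by $8/(dk)\le4/k$. If $\sum_\nu\mu_\nu>dk/2$, then $\sigma^2=\operatorname{Var}|S|\ge pk$ by (1). The characteristic function of $|S|$ has modulus at most $e^{-2\sigma^2x^2/\pi^2}$ for $|x|\le\pi$, so Fourier inversion gives $\Pr(|S|=i)\le1/\sigma$. This proves the claim.

By (3), the probability that $S$ decodes $f$ and $|S|\le dk-r$ is at most $1/k$. Hence
$$P_f(\boldsymbol\mu)\le\Pr(|S|\ge dk)+\frac{4r}{\sqrt{pk}}+\frac1k .$$
Since $Y\le dk$, this implies (4). ∎

We now return to the offloading problem of [1]. In round $t$, the user selects a feasible set $\mathcal A^t$ of devices, pays $\eta|\mathcal A^t|$, and earns one unit if the job is decoded. Regret is measured against the best decisions for LCC with known success probabilities.

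**Corollary 1.** *Assume $m>4(n+k)^2$, and assume (1) in every round. Let $\pi$ be an LCC policy with regret $R(T)$ over $T$ rounds. For every evaluation scheme there is a sequence of degree-$d$ jobs on which every policy using that scheme, even one that knows all success probabilities, earns at most $R(T)+T\delta_k$ more than $\pi$ in expectation.*

*Proof.* Use the job of Theorem 3 in every round, and apply (4) with $\mu_\nu=0$ outside $\mathcal A^t$. The cost of $\mathcal A^t$ is the same for both codes. So each round's expected reward exceeds the offline LCC optimum by at most $\delta_k$. ∎

**Remark 5.** The constant $\theta$ must be exponentially small in $d$. Replicate each chunk $d-1$ times and take $\mu_\nu=1-p$. The left side of (3) is then at least $e^{\theta k}(1-p^{d-1})^k$, which forces $\theta\le-\ln(1-p^{d-1})$. Our bounds concern large $k$ with $d$ and $p$ fixed. Example 1 shows that LCC can lose when $k$ is small.

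## VI. Concluding Remarks and Future Directions

For four classes of schemes, we have shown that degree-$d$ jobs require $d$ expected responses per chunk under random stragglers. For evaluation schemes, the entire success probability curve of LCC is asymptotically optimal. In that model, a designer loses a vanishing reward per round by fixing LCC and learning only the offloading decisions.

The main open case is $d\ge3$ with arbitrary encoders and arbitrary messages together. Appendix B shows that $d$ groups ignorant of a chunk cannot evaluate a typical form on it. For $d=3$ and arbitrary maps, that statement would exclude three-server private information retrieval with logarithmic queries and randomness, one-bit answers and additive decoding. To see this, let $X_1$ be the index, let the other chunks be the randomness, and let each group store one query. Such a bound is closely tied to the existence of polynomial-length three-query locally decodable codes [16].

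It would also be useful to extend Theorem 3 to interactive schemes, and to find the capacity when the user needs only $\sum_jf(X_j)$.

## Appendix A: Proof of Lemma 1

Give each device $\nu$ an independent label, equal to $0$ with probability $1-\mu_\nu$ and to each of $1,\dots,d$ with probability $\mu_\nu/d$. Let $G_l$ be the set of devices with label $l$. Then $G_1\cup\dots\cup G_d$ has the law of $S$. For $b:2^{\mathcal V}\to[0,\infty)$, write $\|b\|=(\mathbb E\,b(G_1)^p)^{1/p}$.

**Step 1: A correlation inequality.** We show that nonnegative nonincreasing functions $b_1,\dots,b_d$ satisfy
$$\mathbb E\prod_{l=1}^db_l(G_l)\ge\prod_{l=1}^d\|b_l\|.\tag{6}$$

First let $n=1$ and $\mu=\mu_1$. If some $b_l$ is identically zero, the claim is trivial. Otherwise scale so that $b_l(\emptyset)=1$ and $b_l(\{1\})=1-u_l$, with $u_l\in[0,1]$. The left side of (6) is
$$\frac1d\sum_l(1-\mu u_l)\ge\prod_l(1-\mu u_l)^{1/d}.$$
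For $x\in[0,1]$, concavity and (1) give $(1-x)^{1-p}\le1-(1-p)x\le1-\mu x$. Therefore
$$-p\ln(1-\mu u)=\int_0^u\frac{p\mu\,dx}{1-\mu x}\le\int_0^u\frac{p\mu\,dx}{(1-x)^{1-p}}=\mu\big(1-(1-u)^p\big).$$
Using $e^y\ge1+y$, we obtain
$$(1-\mu u_l)^{p/d}\ge1-\frac\mu d\big(1-(1-u_l)^p\big)=\|b_l\|^p.$$
This proves (6) for $n=1$.

For general $n$, let $\varphi_l(0)\ge\varphi_l(1)$ be the norms, over the first $n-1$ devices, of $b_l$ with device $n$ absent and present, respectively. Condition on the label of device $n$. By induction, the conditional expectation is at least $\prod_l\varphi_l(\mathbf 1\{n\in G_l\})$. The one-device case now gives (6), since $\|\varphi_l\|=\|b_l\|$.

**Step 2: The mean.** Let $V=\sum_j\prod_la_j(G_l)$. By (P2) and (P3),
$$\sum_j\mathbb E\,a_j(G_1)\ge k-1-\mathbb E|G_1|\ge\varepsilon k-1\ge\varepsilon k/2.$$
By (P1), inequality (6) applies to each $a_j$. Together with $a_j^p\ge a_j$ and convexity, it gives
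$$\mathbb EV\ge\sum_j\big(\mathbb E\,a_j(G_1)\big)^{d/p}\ge k(\varepsilon/2)^{d/p}=2\gamma k.$$

**Step 3: Concentration.** By (P1) and (P3), changing one label from $0$ to a nonzero value lowers $V$ by an amount in $[0,1]$.

Reveal the labels in order. Given the earlier labels, the $\nu$-th increment of the Doob martingale of $V$ has the form $\mathbb EU-U$, where $U\in[0,1]$ and $U=0$ if the label is $0$. For $\lambda\in[0,1]$, the bound $e^y\le1+y+y^2$ on $[0,1]$ gives
$$\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2\mathbb EU^2}\le e^{\lambda^2\mu_\nu}.$$
Taking $\lambda=\gamma/(2d)$, we get
$$\Pr(V<\gamma k)\le e^{-\lambda\gamma k+\lambda^2dk}=e^{-\gamma^2k/(4d)}.$$

If $V\ge\gamma k$, then $\prod_la_j(G_l)\ge\gamma$ for some $j$. Each factor is then at least $\gamma$, so $S$ is dark. ∎

## Appendix B: Proof of Lemma 2

For each class we construct a profile from the encoders alone. We then show that each fixed dark set decodes a random form with probability at most $2^{-4n}$. A union bound over the $2^n$ sets proves the lemma. Throughout, $j$ and $G_1,\dots,G_d$ witness that the fixed set $S$ is dark.

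### 1) Profiles from linear maps

Let $J_\nu:K^{km}\to K^m$ be linear maps over a field $K$. Write $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_i\in K^m$, and define
$$a_i(G)=\frac1m\dim\{\xi_i:\ \xi_1=\dots=\xi_{i-1}=0,\ J_\nu\xi=0\text{ for all }\nu\in G\}.$$
Property (P1) is clear. The quantity $m\sum_ia_i(G)$ is the dimension of $\bigcap_{\nu\in G}\ker J_\nu$, which gives (P2) and (P3).

Put $s=\lfloor\gamma m/d\rfloor$ and $M=s^d$. The hypothesis $n+w\le cm$ implies $\gamma m/d\ge1$, so $s\ge\gamma m/(2d)$. It follows that
$$s\ge4^{d+1}(n+w),\qquad M\ge16(n+w)(2m)^{d-1}.\tag{7}$$

Since $ds\le\gamma m$, we can choose vectors $\xi^{l,b}$ one at a time, for $l\le d$ and $b\le s$, with two properties:

- $J_\nu\xi^{l,b}=0$ for all $\nu\in G_l$;
- the $ds$ blocks $\xi^{l,b}_j$ are linearly independent.

Let $\xi(t)=\sum_{l,b}t_{l,b}\,\xi^{l,b}$ and $t_l=(t_{l,b})_{b\le s}$. For a power series $P$ in $t$, let $\Psi(P)\in K^M$ list the coefficients of the monomials $t_{1,b_1}\cdots t_{d,b_d}$.

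For a form $f$, the vector $\Psi_f=\Psi\big(f(x_j+\xi_j(t))\big)$ does not depend on $x_j$. The linear map $f\mapsto\Psi_f$, on forms over $K$, is onto $K^M$. Indeed, products of linear forms dual to the $\xi_j^{l,b}$ give all the unit vectors.

### 2) Algebraic schemes

Let $x$ be a tuple of $km$ indeterminates and $K=\mathbb F(x)$. Let $J_\nu$ be the Jacobian of encoder $\nu$ at $x$, and use the construction above.

The substitution $X=x+\xi(t)$ sends rational functions of $X$ into $K[[t]]$. Nonzero rational functions receive nonzero constant terms. Let $\mathfrak m$ be the ideal of series with zero constant term. Let $u_\nu$ be the vector of series obtained from $\tilde X_\nu$ by removing the constant terms. Its linear part is $J_\nu\xi(t)$.

*The shape of a decodable job.* Suppose that $S$ decodes $f$. Let $\bar y_a\in\mathfrak m$ be message $a$ with its constant term removed. Let $\mathcal W$ be the $K$-vector space of all series
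$$\sum_{\nu\in S}g_\nu(u_\nu)+\sum_a\bar y_ah_a,\tag{8}$$
where each $g_\nu$ is a power series without constant term and each $h_a\in\mathfrak m$.

The denominators have nonzero constant terms, so $\bar y_a$ is a power series in $u_{\nu_a},\bar y_1,\dots,\bar y_{a-1}$. We may therefore write
$$\bar y_a=g(u_{\nu_a})+\sum_{b<a}\bar y_b(\lambda_b+h_b),\qquad\lambda_b\in K,\ h_b\in\mathfrak m.$$
By induction, every $\bar y_a$ lies in $\mathcal W$. The same expansion of the decoder shows that $f(x_j+\xi_j(t))-f(x_j)\in\mathcal W$.

*Counting parameters.* Apply $\Psi$ to (8). Monomials of $g_\nu$ of degree above $d$ contribute nothing. A monomial of degree exactly $d$ contributes only through the linear part $J_\nu\xi(t)$. If $\nu\in G_l$, this linear part does not involve $t_l$, so that contribution is zero too.

Thus $\Psi(g_\nu(u_\nu))$ is a fixed linear function of the at most $(m+1)^{d-1}$ coefficients of $g_\nu$ of degree below $d$. Likewise, $\Psi(\bar y_ah_a)$ is a fixed bilinear function of the coefficients of $\bar y_a$ and $h_a$ of degree below $d$. Each of these series has at most $(m+1)^{d-1}$ such coefficients, since $ds\le m$.

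Hence $\Psi_f$ lies in the image of a polynomial map $\Gamma:K^D\to K^M$ of degree at most two. This map does not depend on $f$, and by (7),
$$D\le(n+2w)(m+1)^{d-1}\le M/8.$$

*Counting jobs.* Choose the coefficients of $f$ independently and uniformly from $\{0,1\}$. Select $M$ monomials whose images under $f\mapsto\Psi_f$ form a basis of $K^M$, and condition on the coefficients of all other monomials. In suitable affine coordinates, $\Psi_f$ is then uniform on $\{0,1\}^M$.

Let $H$ be the set of points of this cube that lie in the image of $\Gamma$. The indicator of each point of the cube is a polynomial of degree $M$. Composing the indicators of the points of $H$ with $\Gamma$ gives $|H|$ linearly independent polynomials of degree at most $2M$ in $D$ variables. Therefore
$$|H|\le\binom{2M+D}{D}\le16^D\Big(\frac{17}{16}\Big)^{2M+D}\le2^{M/2}e^{17M/128}\le2^{3M/4}.$$
So $S$ decodes $f$ with probability at most $2^{-M/4}\le2^{-4n}$.

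### 3) Linear-storage schemes

Let $\chi$ be a nontrivial additive character of $\mathbb F$. We first record a fact about any protocol over a finite field.

The inputs that produce a given transcript have an indicator $\prod_lg_l(X)$, where $g_l$ is $\{0,1\}$-valued and depends only on $\tilde X_{G_l}=(\tilde X_\nu)_{\nu\in G_l}$. If $S$ decodes $f$, then $f(X_j)$ is constant on each of these at most $Q^w$ sets. Hence, for any distribution of $X$, some transcript satisfies
$$\Big|\mathbb E\,\chi(f(X_j))\prod_lg_l(X)\Big|\ge Q^{-w}.\tag{9}$$

Now use part 1 with $K=\mathbb F$ and $J_\nu$ equal to encoder $\nu$. Take $X=\xi(t)$ with $t$ uniform. Then $g_l$ does not depend on $t_l$. As in [13], we apply Cauchy–Schwarz once for each $l$, which duplicates $t_l$ and removes $g_l$. This gives
$$Q^{-2^dw}\le\mathbb E_{t^0,t^1}\,\chi\Big(\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}f\big(\xi_j(t_1^{\omega_1},\dots,t_d^{\omega_d})\big)\Big).$$

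The alternating sum cancels every monomial that misses one of the blocks $t_l$. Viewing $\Psi_f$ as a multilinear form, the right side therefore equals
$$B(f)=\mathbb E_t\,\chi\big(\Psi_f(t_1,\dots,t_d)\big).$$
Averaging over $t_d$ first shows that $B(f)\ge0$ for every $f$.

For a uniformly random form, $\Psi_f$ is uniform on $\mathbb F^M$. Thus $\mathbb E_fB(f)=\Pr(\text{some }t_l=0)\le dQ^{-s}$. By Markov's inequality and (7), $S$ decodes $f$ with probability at most $dQ^{2^dw-s}\le2^{-4n}$.

### 4) Quadratic-job schemes

*Regularization.* Consider the $L=(k+1)2^n$ maps
$$\psi_{i,G}(X)=(X_1,\dots,X_i,\tilde X_G),\qquad0\le i\le k,\ G\subseteq\mathcal V.$$
Classify each input by the $L$ integers $\lfloor\log_Q(\text{size of its fiber})\rfloor$. There are at most $\Theta=(km+1)^L$ classes, so some class has at least $Q^{km}/\Theta$ elements. If the integer for a map $\psi$ in this class is $r_\psi$, then $\psi$ takes at most $Q^{km-r_\psi}$ values on the class.

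Starting from this class, repeatedly delete any nonempty fiber of any $\psi$ that has fewer than $Q^{r_\psi}/(2L\Theta)$ remaining elements. At most $Q^{km}/(2\Theta)$ inputs are deleted in total. The remaining set $\Omega$ has at least $Q^{km}/(2\Theta)$ elements. For each $\psi$, the sizes of its nonempty fibers in $\Omega$ differ by a factor of at most $2L\Theta Q$.

*The profile.* Let $X$ be uniform on $\Omega$, and take entropies to base $Q$. Put $\Delta=1+\log_2(2L\Theta)$, which is $O(\log m)$ for fixed $n$ and $k$. Every attained value of $\psi$ has probability within a factor $Q^\Delta$ of $Q^{-H(\psi)}$. Define
$$a_i(G)=\frac1mH(X_i\mid X_1,\dots,X_{i-1},\tilde X_G).$$
Conditioning reduces entropy, which gives (P1). The chain rule gives $\sum_ia_i(G)=H(X\mid\tilde X_G)/m$. This implies (P3), and also (P2) once $m\ge\Delta$.

Dividing the probabilities for $\psi_{j,G_l}$ by those for $\psi_{j-1,G_l}$, and then averaging over $X_1,\dots,X_{j-1}$, we get
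$$\Pr(X_j=z\mid\tilde X_{G_l})\le\beta:=Q^{-\gamma m+2\Delta}\qquad(z\in\mathbb F^m,\ l=1,2).\tag{10}$$

*The trace bound.* Let $P_l$ be conditional expectation given $\tilde X_{G_l}$, acting on $\mathbb C^\Omega$. It is both an orthogonal projection and a stochastic matrix. Let $U$ be the diagonal matrix with entries $\chi(f(X_j))$. For $\ell=\lceil4k/\gamma\rceil$, define
$$\tau(f)=\operatorname{tr}\big[(P_1UP_2U^*)^\ell\big].$$
This is the sum of the $2\ell$-th powers of the singular values of $P_1UP_2$, so it is nonnegative. If $S$ decodes $f$, then (9) gives $\|P_1UP_2\|\ge Q^{-w}$, and hence $\tau(f)\ge Q^{-2\ell w}$.

Expand the trace over closed walks $x^0,x^1,\dots,x^{2\ell}=x^0$ whose steps alternate between $P_1$ and $P_2$. Each walk contributes its probability, given its start, times $\chi\big(\sum_{i=1}^{2\ell}(-1)^{i-1}f(x^i_j)\big)$.

Let $A$ be the matrix with rows $x_j^1,\dots,x_j^{2\ell}$, and let $\Sigma=\operatorname{diag}(1,-1,\dots,1,-1)$. Over a uniformly random quadratic form, the character averages to one if $A^\top\Sigma A=0$, and to zero otherwise. In the first case, Sylvester's rank inequality gives $\operatorname{rank}A\le\ell$. So at least $\ell$ rows of $A$ lie in the span of the earlier rows.

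Drop the requirement that the walk is closed. By (10), given the past, each new row lies in the span of the earlier ones with probability at most $Q^{2\ell}\beta$. Summing over the starting point and the positions of $\ell$ such rows gives
$$\mathbb E_f\tau(f)\le Q^{km}\,4^\ell\,(Q^{2\ell}\beta)^\ell.$$
By Markov's inequality, $S$ decodes $f$ with probability at most
$$Q^{\ell\,(2w+km/\ell+2+2\ell+2\Delta-\gamma m)}.$$
Here $2w\le\gamma m/4$ and $km/\ell\le\gamma m/4$. Also, $\ell$ does not depend on $m$, and $\Delta=O(\log m)$. The probability is therefore at most $2^{-4n}$ for $m\ge m_0(n,k,\gamma)$. ∎

## Appendix C: Proof of Lemma 3

Let $N=n+k$. For $\lambda\in\mathbb F^N$, define
$$\phi_\lambda(X)=\sum_{\nu=1}^n\lambda_\nu\tilde X_\nu+\sum_{j=1}^k\lambda_{n+j}X_j.$$

**Step 1: The configuration.** Start with the set $\Omega$ of all inputs. Let $\Lambda$ denote the subspace of those $\lambda$ for which $\phi_\lambda$ is constant on the current $\Omega$. While some $\phi_\lambda$ with $\lambda\notin\Lambda$ takes one value on at least a fraction $Q^{-4N}$ of $\Omega$, restrict $\Omega$ to the inputs with that value.

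Each step increases $\dim\Lambda$, so there are at most $N$ steps. The final $\Omega$ has density at least $Q^{-4N^2}>Q^{-m}$.

Let $z_1,\dots,z_n,e_1,\dots,e_k$ be the images of the unit vectors in $\mathbb F^N/\Lambda$. A nontrivial linear combination of $X_1,\dots,X_k$ takes each value on a fraction $Q^{-m}$ of all inputs, so it is not constant on $\Omega$. Hence the $e_j$ are linearly independent.

**Step 2: Generic pairs.** Draw $X$ and $X'$ independently and uniformly from $\Omega$. Let $W'=\{\phi_\lambda(X'):\lambda\in\mathbb F^N\}$, a subspace with at most $Q^N$ elements. Call the pair *generic* if $\phi_\lambda(X)\notin W'$ for every $\lambda\notin\Lambda$. By the stopping rule and a union bound, the pair fails to be generic with probability at most $Q^{2N}Q^{-4N}=Q^{-2N}$.

For a generic pair, there is a linear map $\Pi:\mathbb F^m\to\mathbb F^N/\Lambda$ that vanishes on $W'$ and sends $\phi_\lambda(X)$ to $\lambda+\Lambda$. These requirements are consistent because $\phi_\lambda(X)\in W'$ implies $\lambda\in\Lambda$.

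**Step 3: Sets that violate (5).** Suppose (5) fails for $S$ at the index $j$. Then some form $g$ on $\mathbb F^N/\Lambda$ has $g(e_j)=1$ and $g(z_\nu)=0$ for all $\nu\in S$. For a generic pair, the form $h=g\circ\Pi$ satisfies
$$h(X_j)=1,\qquad h(X'_j)=0,\qquad h(\tilde X_\nu)=h(\tilde X'_\nu)=0\quad(\nu\in S).\tag{11}$$

Let $y_f(X)=(f(\tilde X_\nu))_{\nu\in S}$ be the vector of responses, and define
$$\Phi(f)=\mathbb E_{X,X'}\Big[\mathbf 1\{y_f(X)=y_f(X')\}\Big(\mathbf 1\{f(X_j)=f(X'_j)\}-\frac1Q\Big)\Big].$$
Given a common response vector, $f(X_j)$ and $f(X'_j)$ are independent and identically distributed, so they agree with probability at least $1/Q$. Hence $\Phi(f)\ge0$. If $S$ decodes $f$, they always agree, and
$$\Phi(f)=\Big(1-\frac1Q\Big)\Pr\big(y_f(X)=y_f(X')\big)\ge\frac{Q^{-n}}2.$$

Now let $f$ be a uniformly random form, and fix a generic pair. Adding a uniformly random multiple of $h$ preserves the law of $f$. By (11), it leaves both response vectors and $f(X'_j)$ unchanged, and it makes $f(X_j)$ uniform. So generic pairs contribute zero to $\mathbb E_f\Phi(f)$, and $\mathbb E_f\Phi(f)\le Q^{-2N}$.

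By Markov's inequality, $S$ decodes $f$ with probability at most $2Q^{n-2N}\le2^{-n-3}$. A union bound over $S$ shows that at least $7/8$ of all forms satisfy the lemma. ∎

## Appendix D: Proof of Lemma 4

For linear codes $A,B\subseteq\mathbb F^E$, let $AB$ be the span of their coordinatewise products. Let $\operatorname{St}(A)=\{x\in\mathbb F^E:xA\subseteq A\}$. Kneser's theorem for codes [7, Theorem 3.3] states that nonzero codes satisfy
$$\dim AB\ge\dim A+\dim B-\dim\operatorname{St}(AB).\tag{12}$$

Let $E$ be a connected set containing $t\ge1$ targets. Let $C\subseteq\mathbb F^E$ consist of the evaluations of linear forms on the vectors $z_\nu$ and $e_j$ indexed by $E$. Then $\dim C\ge t$. The code $C^d$ is the row space of the matrix whose columns are the corresponding vectors $v(\cdot)$, so $\dim C^d=\operatorname{rank}E$.

Suppose $x\in\operatorname{St}(C^i)$ for some $i\le d$. Then $x\in\operatorname{St}(C^d)$, and the same holds for every polynomial in $x$. In particular, the indicator of each level set of $x$ stabilizes $C^d$. If $x$ were not constant, $C^d$ would be the direct sum of its restrictions to a level set and its complement. This contradicts connectedness.

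Thus $\dim\operatorname{St}(C^i)=1$ for $i\le d$. Applying (12) $d-1$ times gives $\dim C^d\ge dt-(d-1)$. ∎

## Appendix E: Proof of Lemma 5

**Step 1: Splitting into independent components.** Condition on $\operatorname{cl}(S\cup\mathcal T)=F$, for a flat $F$ of positive probability. The restriction of $\mathcal M$ to $F$ is the direct sum of its connected components. For a component $E$, write
$$S_E=S\cap E,\qquad\mathcal T_E=\mathcal T\cap E,\qquad t_E=|\mathcal T_E|.$$
Let $\mathcal E_E$ be the event that $S_E\cup\mathcal T_E$ spans $E$.

The conditioning event is the intersection of $\{S\subseteq F\}$ with all the events $\mathcal E_E$. These events involve disjoint sets of devices. So the sets $S_E$ remain independent, each conditioned only on its own $\mathcal E_E$.

Under this conditioning, $\mathcal T\subseteq\operatorname{cl}(S)$ holds exactly when every $S_E$ spans $E$. Also, $dk-|S|=\sum_E(dt_E-|S_E|)$. It therefore suffices to prove, for each component,
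$$\mathbb E\big[e^{\theta(dt_E-|S_E|)}\mathbf 1\{S_E\text{ spans }E\}\big]\le\Pr(\mathcal E_E).\tag{13}$$

Fix $E$, and put $t=t_E$, $\rho=\operatorname{rank}E$ and $\lambda=\sum_{\nu\in E\cap\mathcal V}\mu_\nu$. If $t=0$, then (13) is immediate. Assume $t\ge1$.

**Step 2: The case $\lambda\ge2dt$.** Harris's inequality [17] states that an increasing and a decreasing function of independent bits have nonpositive covariance. The event $\mathcal E_E$ is increasing, and it contains the event that $S_E$ spans $E$. So the left side of (13) is at most
$$\Pr(\mathcal E_E)\,e^{\theta dt}\,\mathbb Ee^{-\theta|S_E|}\le\Pr(\mathcal E_E)\,e^{\theta dt-\lambda(1-e^{-\theta})}\le\Pr(\mathcal E_E).$$
The last step uses $1-e^{-\theta}\ge\theta/2$.

**Step 3: The case $\lambda<2dt$.** For $i\ge0$, define
$$\alpha_i=\Pr(S_E\text{ spans }E,\ |S_E|=\rho+i),\qquad\beta=\Pr(\mathcal E_E,\ S_E\text{ does not span }E).$$
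Then $\Pr(\mathcal E_E)=\beta+\sum_i\alpha_i$. We compare $\alpha_i$ with $\beta$ by deleting devices.

Let $A$ be a set of $\rho+i$ devices in $E$ that spans $E$. Extend the independent set $\mathcal T_E$ to a basis of $E$ using $\rho-t$ elements of $A$. Let $B$ be any set of $i+1$ of the other $t+i$ elements of $A$. Then $(A\setminus B)\cup\mathcal T_E$ spans $E$. The set $A\setminus B$ alone does not, since it has only $\rho-1$ elements. By (1),
$$\Pr(S_E=A)\le\Pr(S_E=A\setminus B)\prod_{\nu\in B}\frac{\mu_\nu}p.$$

The pair $(A\setminus B,B)$ determines $(A,B)$. Summing over all such pairs gives
$$\alpha_i\binom{t+i}{i+1}\le\beta\,\frac{(\lambda/p)^{i+1}}{(i+1)!}.$$
Since $\binom{t+i}{i+1}\ge t^{i+1}/(i+1)!$, we conclude that $\alpha_i\le\beta\kappa^{i+1}$, where $\kappa=2d/p\ge4$.

Lemma 4 gives $dt-\rho\le d-1$. We also have $\theta=\kappa^{-d}$, $\theta(d-1)\le1$, and $e^y-1\le2y$ on $[0,1]$. So the left side of (13) exceeds $\sum_i\alpha_i$ by at most
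$$\sum_{i=0}^{d-2}\alpha_i\big(e^{\theta(d-1-i)}-1\big)\le2\beta\theta\sum_{l=1}^{d-1}l\,\kappa^{d-l}\le\frac{2\kappa}{(\kappa-1)^2}\,\beta\le\beta.$$
This proves (13), and with it the lemma. ∎
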